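# When Does Betweenness Centrality Discover Structural Hole Spanners? A Sharp Degree Threshold in Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Structural Hole Spanner (SHS) is a node that links different communities. It is common to take the nodes of highest Betweenness Centrality (BC) as the SHSs and to train Graph Neural Networks (GNNs) on these labels. We determine when the labels are correct in a block model with planted spanners. All results concern networks with $n$ nodes, independent edges and a common expected degree $d$, where $(\log n)^{30}\le d=n^{o(1)}$.

For every bounded connection kernel with a spectral gap, we prove a second-order formula for BC that holds for all nodes and edges simultaneously. For a fixed number of equal communities and a fixed fraction of spanners, it gives the threshold
$$d^*=\exp\Big(2\sqrt{\log(1/\lambda)\log n}\Big),$$
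where $\lambda$ is the second eigenvalue of the model. If $d/d^*\to0$, the top BC nodes are essentially the top degree nodes, and they contain asymptotically no more spanners than a random set. If $d/d^*\to\infty$, almost all of them are spanners. In the planted partition model, the same threshold, up to a factor $O(\log n)$, decides whether edge betweenness identifies the edges between communities. At $d^*$, the GNN depth needed to predict the BC labels jumps from $0$ to $\frac12\log_d n+O(1)$, when width is unrestricted.

## 1. INTRODUCTION

Social, collaboration and communication networks are organized into communities, and much of what one community learns from another passes through people with contacts in both. Burt (1992) called the gaps between communities *structural holes*. The nodes that span them are known as ***Structural Hole Spanners*** (Lou and Tang, 2013).

Since communities are rarely known in advance, SHSs are usually sought through a centrality measure. A standard choice is betweenness (Freeman, 1977), on the grounds that a shortest path between two communities must use a bridge. The same reasoning, applied to edges, underlies the community detection method of Girvan and Newman (2002). Goel, Shen, Tian and Guo (2023) define the SHSs to be the $k$ nodes of highest BC. They predict these labels with a four-layer GNN, although their worst-case analysis calls for depth $\Omega(\sqrt n/\log n)$ at constant width.

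**Challenges:** This practice raises two questions.

1. **Does BC discover the spanners?** A node can have high BC because it links communities, or because it happens to have a few more neighbors than others. Both effects can be vanishing fractions of its score, so a leading-order estimate of BC cannot decide between them.
2. **What does a shallow GNN learn from BC labels?** Agreement with the labels shows that a GNN finds spanners only if the labels mark spanners.

We answer both questions for networks in which all nodes have the same expected degree $d$, so that spanners differ from other nodes only in where their edges lead. Chance variation in degree changes BC by a relative amount of order $d^{-1/2}$. We show that spanning communities changes it by a relative amount of order $\lambda^{2\log_d n}$. The two are equal at $d=d^*$, which exceeds every power of $\log n$. For comparison, other methods recover planted communities exactly at degree $O(\log n)$ (Abbe and Sandon, 2015).

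The contributions are as follows. All assume $(\log n)^{30}\le d=n^{o(1)}$.

- **Expansion of BC.** For any bounded kernel with equal expected degrees and a spectral gap, we determine node and edge BC up to an error smaller than the larger of these two scales (Theorem 1).
- **Threshold for spanners.** With equal communities and a fixed fraction of planted spanners, BC passes from chance performance to almost perfect recovery at $d^*$. We also determine its performance inside the critical window (Theorem 2).
- **Threshold for edges.** In the planted partition model, the initial edge BC ranking performs at chance when $d/d^*\to0$. It separates the communities exactly when $d\ge Cd^*\log n$ (Theorem 3).
- **GNN depth.** In the planted spanner model below the threshold, the degree alone predicts the labels. Above it, depth $\frac12\log_d n+O(1)$ is necessary, and it is sufficient with unrestricted width and no node identifiers (Theorem 4).

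**Organization.** Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the expansion. Section 5 derives the thresholds, and Section 6 concludes.

## 2. RELATED WORK

Table 1 summarizes the closest work. We know of no earlier threshold for the recovery of planted bridges by BC.

**Table 1: Summary of the closest work.**

| Reference | Main idea | Type of result |
|---|---|---|
| Girvan and Newman (2002) | Edges between communities have high BC | Algorithm, experiments |
| Ercsey-Ravasz et al. (2012) | Split BC by path length | Algorithm, approximations |
| Loomba and Jones (2021) | Expected BC from the distance distribution | Approximations |
| Goel et al. (2023) | Learn the top BC nodes as SHSs | Experiments, worst-case depth bound |

### 2.1 Centrality based Solutions

Burt (1992) measured structural holes by constraint and effective size, and Rezvani et al. (2015) used closeness. Girvan and Newman (2002) repeatedly delete the edge of highest BC, and they stress that BC should be recomputed after each deletion. Our edge result concerns the initial ranking only.

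### 2.2 Random Graph based Analyses

Barthélemy (2004) studied the growth of BC with degree, which is quadratic in scale-free trees. Ercsey-Ravasz et al. (2012) decomposed BC over breadth-first layers and argued that the ranking is settled by short paths. Loomba and Jones (2021) expressed distance distributions through powers of the connection kernel, and used them to approximate expected BC in models with independent edges.

We use both viewpoints, together with the single-source dependencies of Brandes (2001) and the layer-by-layer exposure familiar from diameter estimates (Bollobás, 1981). The new step is to control ties between shortest paths accurately enough to see the community term.

### 2.3 Machine Learning based Solutions

GNNs for ranking by BC were introduced by Fan et al. (2019) and Maurya et al. (2019). Dachille et al. (2026) obtain strong results from multi-hop degree features. Loukas (2020) related message passing to distributed computing and proved depth–width bounds.

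Our depth lower bound uses the known principle that a tree-like neighborhood does not reveal the block of its root (see Kanade et al., 2016). Our upper bound adapts cycle counting in block models (Mossel et al., 2015). It forms identifiers from the degrees of neighbors, as in Czajka and Pandurangan (2008); see also Rybicki et al. (2026).

## 3. PRELIMINARIES AND PROBLEM DEFINITIONS

### 3.1 Preliminaries

***Notations.*** Let $G=(V,E)$ be an undirected graph with $n$ nodes. We write $N(v)$ for the neighbors of $v$, $\deg(v)$ for its degree, and $\operatorname{avg}_x$ for $\frac1n\sum_{x\in V}$. For $\phi:V\to\mathbb R$, let $\|\phi\|=\max|\phi|$ and $\operatorname{osc}\phi=\max\phi-\min\phi$. Logarithms are natural unless a base is shown. W.h.p. means with probability $1-o(1)$. Implicit constants, including those in $\asymp$, depend only on the fixed model parameters.

**Definition 1 (Betweenness Centrality).** Let $\sigma_{st}$ be the number of shortest paths from $s$ to $t$. Let $\sigma_{st}(v)$ and $\sigma_{st}(uv)$ count those that use node $v$ and edge $uv$, respectively. Summing over ordered pairs of distinct connected nodes,
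$$BC(v)=\sum_{s,t\ne v}\frac{\sigma_{st}(v)}{\sigma_{st}},\qquad BC(uv)=\sum_{s,t}\frac{\sigma_{st}(uv)}{\sigma_{st}}.$$

**Definition 2 (Kernel network).** Fix $M\ge1$ and $\lambda\in(0,1)$. Let $K$ be a symmetric $n\times n$ matrix with entries in $[0,M]$ and all row averages equal to $1$. Assume that $P=K/n$ has spectral norm at most $\lambda$ on the vectors of mean zero. Distinct nodes $u,v$ are joined independently with probability $p_{uv}=dK(u,v)/n$.

Throughout the paper,
$$(\log n)^{30}\le d=n^{o(1)}.\tag{1}$$
Put $\kappa_v=\deg(v)/d$, $K_m=nP^m$ and $g_m=K_m-1$. Then $0\le K_m\le M$ for $m\ge1$, and
$$\operatorname{avg}_x g_a(u,x)K_b(x,v)=g_{a+b}(u,v),\qquad |g_m(u,v)|=O(\lambda^m)\quad(m\ge1).\tag{2}$$
For $m\ge2$, the bound follows from Cauchy–Schwarz applied to $g_m(u,v)=\operatorname{avg}_x g_1(u,x)(P^{m-2}g_1(\cdot,v))(x)$.

**Definition 3 (Planted spanner network).** Fix $q\ge2$, $\alpha\in[0,\frac12]$ and $\theta\in(0,1]$ with $\lambda:=\theta(1-\alpha)<1$. A set $\mathcal S$ of $k=\alpha n$ nodes are *spanners*. The other nodes are *members*, divided into $q$ equal communities. All these sizes are assumed to be integers. Let $K=1+\theta J$, where $J(u,v)$ equals

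- $q-1$ for members of the same community,
- $-1$ for members of different communities,
- $0$ if either node is a spanner.

Since $\operatorname{avg}_xJ(u,x)J(x,v)=(1-\alpha)J(u,v)$, this is a kernel network with
$$g_m=\theta\lambda^{m-1}J.\tag{3}$$
When $\theta=1$, every path between two communities contains a spanner. When $\alpha=0$, we obtain the usual planted partition model.

***Graph Neural Networks.*** Each node starts with features determined by the isomorphism type of its rooted one-hop ego network, such as degree, effective size and efficiency. Nodes may also receive i.i.d. random identifiers. Each of $L$ layers updates the state of a node from its own state and the multiset of its neighbors' states. The final state determines the label of the node. Width and layer functions are unrestricted, and they may depend on $n$, $d$ and the model parameters. *Accuracy* is the fraction of nodes labelled correctly.

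### 3.2 Problem Definition

Let $T_k$ be a set of $k$ nodes of highest BC, with ties broken arbitrarily.

**Problem 1: Discover SHSs by BC.**
***Input:*** A planted spanner network.
***Goal:*** Determine for which $d$ the set $T_k$ is close to $\mathcal S$.

**Problem 2: Learn the BC labels.**
***Input:*** The same network.
***Goal:*** Determine the least depth at which a GNN predicts membership in $T_k$ with accuracy $1-o(1)$.

## 4. EXPANSION OF BETWEENNESS CENTRALITY

### 4.1 The Expansion

Let $Q=(\log n)^2$ and $\Lambda_m=d^m/n$, and let $h$ be the least integer with $\Lambda_h\ge Q$. Then $h=\log_d n+O(1)$, $h\to\infty$, $h\le\log n$ and $\Lambda_{h-2}<Q/d$. Write $\Lambda=\Lambda_{h-1}$, and define
$$\pi_0=e^{-\Lambda},\quad \pi_1=\Lambda e^{-\Lambda},\quad \pi_2=1-\pi_0-\pi_1,\qquad H_m=\pi_0g_m+\pi_1g_{m-1}+\pi_2g_{m-2}.$$

**Theorem 1.** *Consider a kernel network satisfying (1), and put $\epsilon=\lambda^{2h}/h+(\log n)^{13}/d$. There are deterministic numbers $A,A'=h+O(1)$ such that w.h.p., for every node $v$ and every edge $uv$,*
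$$BC(v)=nA\,\kappa_v^2\,\big(1-H_{2h}(v,v)+O(\epsilon)\big),$$
$$BC(uv)=\frac{2nA'}{d}\,\kappa_u\kappa_v\Big(1-H_{2h-1}(u,v)+O\Big(\epsilon+\frac{|\kappa_u-1|+|\kappa_v-1|}{h}\Big)\Big).$$

The term $H_{2h}(v,v)$ measures how much more likely than $1/n$ the walk $P$ is to return to $v$ after about $2h$ steps. Informally, a path through $v$ loses credit when a rival path joins its ends, and the two paths form a closed walk of about that length. A node inside a community lies on slightly more of these closed walks.

Suppose, for example, that $\lambda$ is a simple eigenvalue of $P$ with eigenvector $\chi$, where $\operatorname{avg}\chi^2=1$. Suppose also that the other nontrivial eigenvalues have modulus at most a fixed $\lambda'<\lambda$. The argument for (2) gives $g_m(v,v)=\lambda^m\chi(v)^2+O(\lambda'^m)$, so
$$H_{2h}(v,v)=c\lambda^{2h}\big(\chi(v)^2+o(1)\big),\qquad c=\pi_0+\pi_1/\lambda+\pi_2/\lambda^2.$$
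The community term therefore rewards nodes where the Fiedler vector of the kernel is near zero.

In the proof we use
$$\gamma=Q^3/\sqrt d,\qquad \eta=\gamma^2,\qquad \zeta=\eta+\gamma\lambda^h.$$
Since $\gamma\lambda^h\le\lambda^{2h}/h+h\eta$, we have $\zeta=O(\epsilon)$.

We use Bernstein's inequality in the following form. Let $X=\sum X_i$ have independent terms with $|X_i|\le b$ and $\sum\mathbb E|X_i|\le\mu$. Then
$$|X-\mathbb EX|\le\sqrt{b\mu Q}+bQ\tag{4}$$
with probability $1-n^{-\omega(1)}$. This allows union bounds over polynomially many applications.

### 4.2 Shortest Path Counts

For a source $s$, let $\Gamma_m=\Gamma_m(s)$ be the set of nodes at distance $m$, and let $U_m$ be the set at distance greater than $m$. The *parents* of a node in $\Gamma_m$ are its neighbors in $\Gamma_{m-1}$.

Let $\mathcal F_m$ record the status of every pair with an end at distance less than $m$ from $s$. It determines the layers and path counts up to level $m$. Given $\mathcal F_m$, the pairs inside $\Gamma_m\cup U_m$ are independent, with their original probabilities. When we apply (4) given $\mathcal F_m$, we need earlier bounds only for the exposed part of the graph. We apply it on the $\mathcal F_m$-measurable event that those bounds hold.

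**Lemma 1.** *There is a deterministic $W=O(Q)$ such that w.h.p.:*

*(a) $\kappa_v=1+O(\sqrt{Q/d})$ for all $v$, and at most $2d^j$ paths of length $j\le h$ start at any node;*

*(b) $\sigma_{st}\le W$ whenever $s$ and $t$ are at distance at most $h-1$;*

*(c) for all $s$ and $i\le h-3$, each node of $\Gamma_i(s)$ has $O(Q)$ neighbors outside $\Gamma_{i+1}(s)$.*

**Proof.** Part (a) follows from (4) and $h\sqrt{Q/d}\to0$.

For (b), note that the expected number of paths of length $m$ between two given nodes is at most $M\Lambda_m$. An *ear* of a subgraph is a path whose ends are in the subgraph and whose edges and interior nodes are new.

First let the distance be $j\le h/2$, so that $\Lambda_j\le n^{-1/2+o(1)}$. The union of the shortest $s$–$t$ paths is built from one of them by adding ears of length at most $j$. The expected number of paths of length $j$ with ten successive such ears is at most $n^2\big((11h)^2\,2M\Lambda_j\big)^{10}\le n^{-2}$. So w.h.p. every such union has cycle rank at most $9$. Two $s$–$t$ paths differ by an element of the cycle space, and hence $\sigma_{st}\le2^9$.

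Now let the distance be $2\le j\le h-1$. A *midpoint* is a node of $\Gamma_{\lfloor j/2\rfloor}(s)$ on a shortest $s$–$t$ path. Suppose there are $r=\lceil20MQ\rceil$ midpoints. Join each to $s$ and to $t$ along fixed breadth-first trees rooted at $s$ and $t$. In each of the $r!$ orders of these paths, every path after the first adds exactly one ear, which contains its midpoint.

An ear of length $j$ has ends $s,t$. An ear of length $j-c$ with $c\ge1$ has at most $(c+1)r^2$ possible pairs of ends. The expected number of such sequences is therefore at most
$$\Big(M\Lambda_j\Big(1+\sum_{c\ge1}(c+1)r^2d^{-c}\Big)\Big)^r\le(2MQ)^r.$$
So $r$ midpoints exist with probability at most $(2MQ)^r/r!=n^{-\omega(1)}$. Both halves of a path have length at most $h/2$, which gives (b) with $W=2^{18}r$.

For (c), a node has at most $W$ parents by (b). Given $\mathcal F_i$, its expected number of neighbors in $\Gamma_i$ is at most $2M\Lambda_{i+1}\le1$. Now apply (4). ∎

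For $v\in\Gamma_i(s)$, let $w_j(u)$ be the number of paths of length $j$ from $v$ to $u$ that advance one layer at each step. Thus $\sigma_{su}(v)=\sigma_{sv}w_j(u)$ for $u\in\Gamma_{i+j}$. We allow $v=s$, with $\sigma_{ss}=1$. Put
$$w_j[\phi]=\sum_uw_j(u)\phi(u),\qquad N_v[\phi]=\frac1d\sum_{u\in N(v)}\phi(u).$$

**Lemma 2.** *Fix a deterministic family of $n^{O(1)}$ functions $\phi$. W.h.p., for every $\phi$ in the family, every $v$ and $1\le j\le h$,*
$$N_v[P^{j-1}\phi]=\kappa_vP^j\phi(v)+O\big(\gamma\operatorname{osc}(P^{j-1}\phi)\big).\tag{5}$$
*Moreover, for every $s$ with $v\in\Gamma_i(s)$, where $i\le h-3$ and $1\le j\le h-1-i$,*
$$w_j[\phi]=d^j\big(N_v[P^{j-1}\phi]+O(\eta\|\phi\|)\big),\tag{6}$$
$$\sum_{u:\,\sigma_{su}>\sigma_{sv}}w_j(u)=O\big(Wd^j(\Lambda_{i+j}+Q/d)\big).\tag{7}$$

**Proof.** Equation (5) is exact for constants, so we may assume that $\psi=P^{j-1}\phi$ satisfies $\|\psi\|\le\operatorname{osc}\psi$. By (4), $N_v[\psi]=P\psi(v)+O(\gamma\|\psi\|)$. Since $\kappa_v=1+O(\gamma)$, this proves (5).

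For $j=1$, (6) follows from Lemma 1(c). Let $a\ge1$ with $i+a\le h-2$, and let $\psi$ be one of $\phi,P\phi,\dots,P^h\phi$. Then
$$w_{a+1}[\psi]=\sum_{u\in\Gamma_{i+a}}\sum_{t\in U_{i+a}}w_a(u)\psi(t)\mathbf 1\{ut\in E\}.$$
The set $U_{i+a}$ omits $O(nQ/d)$ nodes. Hence the mean of this sum given $\mathcal F_{i+a}$ is $d\,w_a[P\psi]+O(Qd^a\|\psi\|)$. Apply (4) with $b=W\|\psi\|$ and $\mu=2d^{a+1}\|\psi\|$. Since $a\ge1$, the deviation is also $O(Qd^a\|\psi\|)$. Iterating gives (6), with error $O(hQ\|\phi\|/d)$ inside the bracket.

A path counted in (7) contains a node $x\ne v$ with at least two parents. Say $x$ occurs at step $a$. Given $\mathcal F_{i+a-1}$, count the nodes of $U_{i+a-1}$ that acquire two parents, one of them in the support of $w_{a-1}$. This is a sum of independent indicators with mean at most
$$n\cdot\frac{2Md^a}{n}\cdot\frac{2Md^{i+a}}{n}=4M^2d^a\Lambda_{i+a}.$$
By (4), there are $O(d^a\Lambda_{i+a}+Q)$ such nodes. Each is reached from $v$ in at most $W$ ways, and the path continues in at most $2d^{j-a}$ ways. Summing over $1\le a\le j$ proves (7). ∎

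All test functions used below are deterministic and are indexed by at most one node and a bounded number of lengths. One family therefore contains them all. We also use $\operatorname{osc}(P\phi)\le\operatorname{osc}\phi$.

### 4.3 Dependency of a Single Source

The next lemma describes how credit is shared among tied paths.

**Lemma 3.** *Let $\xi_u$ be independent Bernoulli variables with means $p_u\le p\le\frac12$. Let $\sigma_u$ be integers in $[1,W]$, and let $0\le z_u\le\sigma_u$. Put $Y=\sum z_u\xi_u/\sum\sigma_u\xi_u$, with $0/0=0$, and*
$$\mu=\sum p_u\sigma_u,\quad \omega=\sum p_uz_u,\quad \nu=\sum p_u\sigma_u(\sigma_u-1),\quad \nu'=\sum p_uz_u(\sigma_u-1).$$
*If $\mu>0$, then $\mathbb EY=O(W\omega/(1+\mu))$ and*
$$\mathbb EY=\omega\,\frac{1-e^{-\mu}}{\mu}+O\Big(W^3\Big[\frac{\nu'}{(1+\mu)^2}+\frac{\omega\nu}{(1+\mu)^3}+\frac{\omega p}{1+\mu}\Big]\Big).$$

**Proof.** Use $1/m=\int_0^1(1-r)^{m-1}dr$. With $y_x=1-(1-r)^{\sigma_x}$ and $G_u=-\sum_{x\ne u}\log(1-p_xy_x)$, independence gives
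$$\mathbb EY=\sum_uz_up_u\int_0^1(1-r)^{\sigma_u-1}e^{-G_u}\,dr.$$
We have $\sigma_xr/W\le y_x\le\sigma_xr$ and $y_x\ge\sigma_xr-\sigma_x(\sigma_x-1)r^2$. Also, $y\le-\log(1-y)\le y+y^2$ on $[0,\frac12]$. It follows that
$$G_u\ge\mu r/W-1,\qquad |G_u-\mu r|\le\nu r^2+p(W+\mu)r.$$
So the integrand is at most $e^{1-\mu r/W}$, and it differs from $e^{-\mu r}$ by at most
$$e^{1-\mu r/W}\big[(\sigma_u-1)r+\nu r^2+p(W+\mu)r\big].$$
Both claims follow from $\int_0^1r^ae^{-\mu r/W}dr=O\big((W/(1+\mu))^{a+1}\big)$ for $a=0,1,2$. ∎

For $\ell\in\{h-1,h\}$, let
$$D_\ell(s,v)=\sum_{t\in\Gamma_\ell(s)}\frac{\sigma_{st}(v)}{\sigma_{st}}.$$
Define
$$F_{h-1}(a,b)=\frac{1-e^{-\Lambda a}}{a},\qquad F_h(a,b)=\frac{e^{-\Lambda a}}{b},\qquad f_\ell(s,t)=F_\ell\big(K_{h-1}(s,t),K_h(s,t)\big).$$
On $[\frac12,2]^2$, the functions $F_\ell$ and their first two derivatives are bounded uniformly in $\Lambda$. In particular, $f_\ell=F_\ell(1,1)+O(\lambda^h)$. Put $c_\ell=(\partial_a+\partial_b)F_\ell(1,1)$.

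**Lemma 4.** *W.h.p. $G$ has diameter at most $h$, and the following holds for all $s$, all $v\in\Gamma_i(s)$ with $1\le i\le(h+1)/2$, and both values of $\ell$. We have $D_\ell(s,v)=O(W\sigma_{sv}nd^{-i})$. If $\sigma_{sv}=1$, then, with $j=\ell-i$,*
$$D_\ell(s,v)=nd^{-i}\Big(\kappa_v\big[\operatorname{avg}_tf_\ell(s,t)K_j(t,v)+c_\ell(\kappa_s-1)\big]+O(\zeta)\Big).\tag{8}$$

**Proof.** Condition on $\mathcal F_{\ell-1}$. Then $D_\ell(s,v)=\sum_{t\in U_{\ell-1}}Y_t$, where the $Y_t\in[0,1]$ are independent. Each has the form in Lemma 3, with $u\in\Gamma_{\ell-1}$, $p_u=p_{ut}$, $p=Md/n$, $\sigma_u=\sigma_{su}$ and $z_u=\sigma_{sv}w_{j-1}(u)$.

*Parameters.* Apply Lemma 2 to $K(\cdot,t)$, first for paths starting at $s$ and then for paths starting at $v$. Since $\operatorname{osc}K_{\ell-1}(\cdot,t)=O(\lambda^h)$,
$$\mu=\Lambda_\ell\,a_\ell(t),\qquad a_\ell(t)=\kappa_sK_\ell(s,t)+O(\zeta)=1+o(1),$$
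$$\omega=\sigma_{sv}\Lambda_\ell d^{-i}\big(\beta(t)+O(\eta)\big),\qquad \beta(t):=N_v[K_{j-1}(\cdot,t)]=O(1).$$
By (7) and $\sigma_u\le W$,
$$\nu=O\big(Q^3\Lambda_\ell(1+\Lambda_\ell)/d\big).\tag{9}$$
If $\sigma_{sv}=1$, the same bound holds for $d^i\nu'$.

*Diameter.* Take $\ell=h$, so that $\mu\ge Q/2$. By Cauchy–Schwarz and (9),
$$\sum_up_{ut}\ge\frac{\mu^2}{\mu+\nu}=\Omega\big(\min(Q,d/Q^3)\big)=\Omega(Q).$$
So every $t\in U_{h-1}$ has a neighbor in $\Gamma_{h-1}$, except with probability $n^{-\omega(1)}$.

*Sum over targets.* Lemma 3 gives $\mathbb EY_t=O(W\sigma_{sv}d^{-i})$. Since $nd^{-i}\ge n^{1/2-o(1)}$, (4) gives the general bound on $D_\ell$.

Now let $\sigma_{sv}=1$. The error in Lemma 3 is then $O(Q^6d^{-i-1})=O(\eta d^{-i})$, and (4) yields
$$D_\ell(s,v)=d^{-i}\sum_{t\in U_{\ell-1}}\beta(t)\,\frac{1-e^{-\Lambda_\ell a_\ell(t)}}{a_\ell(t)}+O(\eta nd^{-i}).$$
For $\ell=h-1$ we may extend the sum to $V$, because $U_{h-2}$ omits only $O(nQ/d)$ nodes.

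For $\ell=h$, the summand is $\beta(t)/(\kappa_sK_h(s,t))+O(\zeta)$. Its main term is $\mathcal F_{h-2}$-measurable, as $i\le h-3$. Given $\mathcal F_{h-2}$, the nodes $t\in U_{h-2}$ belong to $U_{h-1}$ independently, with probabilities
$$\prod_{u\in\Gamma_{h-2}}(1-p_{ut})=e^{-\Lambda a_{h-1}(t)}+O(\eta).$$
Indeed, at this level $\sum_up_{ut}\in[\mu-\nu,\mu]$ with $\nu=O(Q^5/d)$, and $\sum_up_{ut}^2\le p\mu=O(\eta)$. Apply (4) once more and extend the sum to $V$. For both values of $\ell$ we obtain
$$D_\ell(s,v)=nd^{-i}\Big(\operatorname{avg}_t\beta(t)F_\ell\big(\kappa_sK_{h-1}(s,t),\kappa_sK_h(s,t)\big)+O(\zeta)\Big).$$

By Taylor's theorem, the value of $F_\ell$ here is $f_\ell(s,t)+c_\ell(\kappa_s-1)+O(\zeta)$. Finally, $\operatorname{avg}_t\beta(t)=\kappa_v$, and (5) gives
$$\operatorname{avg}_t\beta(t)f_\ell(s,t)=N_v[P^{j-1}f_\ell(s,\cdot)]=\kappa_v\operatorname{avg}_tf_\ell(s,t)K_j(t,v)+O(\gamma\lambda^h).$$
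This proves (8). ∎

### 4.4 Proof of Theorem 1

By Lemma 1(a), paths of length at most $h-2$ contribute $O(hd^{h-2})=O(hn\eta)$ to a node and $O(hn\eta/d)$ to an edge. By Lemma 4, only the lengths $\ell\in\{h-1,h\}$ remain. We always take as source the end of the path that is nearer to the node or edge in question. Define
$$I^\ell_{i,j}(u,v)=\operatorname{avg}_s\operatorname{avg}_tK_i(u,s)f_\ell(s,t)K_j(t,v).$$

***Nodes.*** Fix $1\le i\le j$ with $i+j=\ell$. The pairs at distances $i$ and $j$ from $v$ contribute $\sum_{s\in\Gamma_i(v)}D_\ell(s,v)$. Use Lemma 2 with $v$ as both source and starting node, so that $w_i(s)=\sigma_{sv}$.

By (7), the nodes with $\sigma_{sv}>1$ have total weight $O(Q^2d^{i-1})$. By Lemma 4, they contribute $O(n\eta)$. Thus the whole contribution is
$$n\kappa_vd^{-i}\sum_sw_i(s)\big[\psi(s)+c_\ell(\kappa_s-1)\big]+O(n\zeta),\qquad \psi(s):=\operatorname{avg}_tf_\ell(s,t)K_j(t,v).$$
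Lemma 1(c) gives $\sum_sw_i(s)\deg(s)=w_{i+1}[1]+O(Qd^i)$. Applying (6) to $w_i[1]$ and $w_{i+1}[1]$, we find that $\sum_sw_i(s)(\kappa_s-1)=O(\eta d^i)$.

Since $\operatorname{osc}\psi=O(\lambda^h)$, equations (5) and (6) show that the contribution equals
$$n\big(\kappa_v^2I^\ell_{i,j}(v,v)+O(\zeta)\big).\tag{10}$$
By symmetry, (10) also holds for $i>j$.

***Edges.*** Consider the pairs whose shortest paths run $i$ steps from $s$ to $u$, cross $uv$, and run $j$ steps from $v$ to $t$. Here $i+j=\ell-1$. By symmetry assume $i\le j$.

Use Lemma 2 with source $v$ and starting node $u\in\Gamma_1(v)$. These pairs contribute $\sum_sw_i(s)D_\ell(s,v)/\sigma_{sv}$, and each $s$ in the sum has $v\in\Gamma_{i+1}(s)$. As $\sigma_{vu}=1$, (7) again bounds the weight of the nodes with $\sigma_{sv}>1$. For $i\ge1$, the calculation for nodes therefore gives
$$\frac nd\big(\kappa_u\kappa_vI^\ell_{i,j}(u,v)+O(\zeta)\big).\tag{11}$$
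For $i=0$ the only source is $u$. Then (8) gives (11) with an extra error $O(|\kappa_u-1|)$ inside the bracket. Crossings in the opposite direction double the total.

***Evaluation.*** Taylor's theorem gives
$$f_\ell=F_\ell(1,1)+\partial_aF_\ell\cdot g_{h-1}+\partial_bF_\ell\cdot g_h+r_\ell,\qquad |r_\ell|=O(\lambda^{2h}),$$
with derivatives taken at $(1,1)$. Let $\bar f_\ell$ be the average of $f_\ell$ over all pairs. The terms $g_m$ have average zero, so (2) gives
$$I^\ell_{i,j}=\bar f_\ell+\partial_aF_\ell\cdot g_{i+j+h-1}+\partial_bF_\ell\cdot g_{i+j+h}+O\big(\lambda^{2h}(\lambda^i+\lambda^j)\big).$$
This includes the cases $i=0$ and $j=0$, where the error bound is just $O(\lambda^{2h})$. The derivatives are
$$\partial_aF_{h-1}=-\pi_2,\qquad \partial_bF_{h-1}=0,\qquad \partial_aF_h=-\pi_1,\qquad \partial_bF_h=-\pi_0.$$

For each $\ell$ there are $h+O(1)$ positions $(i,j)$, and the sum of $\lambda^i+\lambda^j$ over them is $O(1)$. Summing (10), we obtain
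$$BC(v)=n\kappa_v^2\big(A-hH_{2h}(v,v)+O(\lambda^{2h}+h\zeta)\big),\qquad A:=\sum_\ell(\ell-1)\bar f_\ell.$$
Since $\bar f_{h-1}+\bar f_h=1+O(\lambda^{2h})$, we have $A=h+O(1)$. The node formula follows. Summing (11) in the same way gives the edge formula, with $A'=\sum_\ell\ell\bar f_\ell$. ∎

## 5. THRESHOLDS FOR DISCOVERING SHSs

We now take the planted spanner network and assume (1). Let
$$d^*=\exp\Big(2\sqrt{\log(1/\lambda)\log n}\Big).$$
By (3), $H_{2h}(v,v)$ is zero for spanners and has one common value, of order $\lambda^{2h}$, for members. Let $\rho$ be $\sqrt d/2$ times this value. Then
$$\rho\asymp\sqrt d\,\lambda^{2\log_dn}=(d/d^*)^{(1+\log d^*/\log d)/2}.\tag{12}$$
The exponent exceeds $\frac12$. So $\rho\to0$ if $d/d^*\to0$, and $\rho=\Omega(\sqrt{d/d^*})$ if $d\ge d^*$. Also $\rho\asymp1$ if $d\asymp d^*$.

Put $Z_v=(\deg(v)-d)/\sqrt d$. By Bernstein's inequality, $\max_v|Z_v|\le2\sqrt{\log n}$ w.h.p. We write $\bar\Phi$ for the standard normal upper tail.

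### 5.1 Performance of Node Betweenness

**Theorem 2.** *Consider the planted spanner network with $\alpha>0$, under (1). The following hold, with limits in probability.*

*(a) If $d/d^*\to0$, then $|T_k\cap\mathcal S|/k\to\alpha$, as for a random set of $k$ nodes. Moreover, $T_k$ differs from any set of $k$ highest-degree nodes in $o(n)$ nodes.*

*(b) If $\rho\to\rho_0<\infty$, then $|T_k\cap\mathcal S|/k\to\bar\Phi(\tau-\rho_0)$, where $\tau$ solves $\alpha\bar\Phi(\tau-\rho_0)+(1-\alpha)\bar\Phi(\tau)=\alpha$.*

*(c) If $d/d^*\to\infty$, then $|T_k\cap\mathcal S|/k\to1$. If $d\ge Cd^*\log n$ for a large enough constant $C$, then $T_k=\mathcal S$ w.h.p.*

*(d) If $d\ge(d^*)^c$ for a fixed $c>1/\sqrt2$, then w.h.p. the $k$ nodes of highest $BC(v)/\deg(v)^2$ are exactly the spanners.*

**Proof.** By (1), $\sqrt d\,\epsilon=o(1+\rho)$. Taking logarithms in Theorem 1 gives, uniformly in $v$,
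$$X_v:=\frac{\sqrt d}2\log\frac{BC(v)}{nA}+\rho=Z_v+\rho\,\mathbf 1\{v\in\mathcal S\}+o(1+\rho).\tag{13}$$
The scores $X_v$ rank the nodes as BC does.

Each $Z_v$ is asymptotically standard normal, and two degrees share only one edge indicator. By Chebyshev's inequality, the empirical distribution of $Z_v$ converges to the standard normal on $\mathcal S$ and on its complement.

If $\rho\to\rho_0$, the empirical distribution of $X_v$ thus converges to $\alpha\mathcal N(\rho_0,1)+(1-\alpha)\mathcal N(0,1)$. The upper $\alpha$-quantile of this law is $\tau$, which proves (b). If $\rho_0=0$, both $T_k$ and the top degree set differ from $\{v:Z_v>\tau\}$ in $o(n)$ nodes. This proves (a).

If $\rho\to\infty$, all but $o(n)$ nodes have $|Z_v|\le\rho/4$. Among these nodes, (13) places every spanner above every member. If $d\ge Cd^*\log n$ with $C$ large, then $\rho\ge8\sqrt{\log n}$, and w.h.p. there are no exceptional nodes. This proves (c).

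In (d), $\log(d\lambda^{2h})\ge(c-\frac1{2c})\log d^*-O(1)=\Omega(\sqrt{\log n})$. Hence $\epsilon=o(\lambda^{2h})$, and Theorem 1 separates the two classes after division by $\kappa_v^2$. ∎

Part (a) includes $\theta=1$. BC can therefore perform at chance even when deleting the spanners disconnects all the communities from each other.

### 5.2 Performance of Edge Betweenness

Call an edge a *cross edge* if it joins different communities.

**Theorem 3.** *Consider the planted partition model ($\alpha=0$, $\lambda=\theta<1$), under (1).*

*(a) Let $d/d^*\to0$, and fix $x\in(0,1)$. Among the $\lfloor x|E|\rfloor$ edges of highest BC, the fraction of cross edges tends in probability to $(1-\theta)(q-1)/q$. This is also their limiting fraction among all edges.*

*(b) Let $d\ge Cd^*\log n$ for a large enough constant $C$. Then w.h.p. every cross edge has higher BC than every other edge. Deleting edges in decreasing order of initial BC, until $q$ components appear, returns the communities exactly.*

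**Proof.** By (3), $\sqrt d\,H_{2h-1}=\rho'J$, where $\rho'=2\rho/((q-1)\lambda)$. Theorem 1 gives
$$\sqrt d\,\log\frac{d\cdot BC(uv)}{2nA'}=Z_u+Z_v-\rho'J(u,v)+o(1+\rho+|Z_u|+|Z_v|).$$

Given the presence of one edge, or of two disjoint edges, the variables $Z$ at their ends are asymptotically independent standard normals. The expected number of pairs of edges sharing a node is $O(nd^2)=o((nd)^2)$. By the second moment method, the empirical law of $(Z_u,Z_v)$ has the same Gaussian limit on cross edges and on the other edges. The two edge counts are concentrated around their means. Since $\rho'\to0$, (a) follows.

In (b), the gap $q\rho'$ between the two classes exceeds any prescribed multiple of $\sqrt{\log n}$ once $C$ is large. So it dominates all other terms. Each community induces an Erdős–Rényi graph of expected degree $\Omega(d)$, which is connected w.h.p. The last claim follows. ∎

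### 5.3 Depth of Graph Neural Networks

Labelling no node as an SHS has accuracy $1-\alpha$, so this is the level to beat.

**Theorem 4.** *Consider the planted spanner network with $\alpha>0$, under (1), and measure accuracy against $T_k$.*

*(a) If $d/d^*\to0$, a depth-$0$ GNN using only the degree has accuracy $1-o(1)$ w.h.p.*

*(b) If $d/d^*\to\infty$, every GNN of depth $L\le\frac12\log_dn-2$ has expected accuracy at most $1-\alpha+o(1)$.*

*(c) If $d/d^*\to\infty$, some GNN of unrestricted width and depth at most $\frac12\log_dn+4$ outputs exactly $\mathcal S$ w.h.p., and so has accuracy $1-o(1)$. Its only input feature is the degree.*

**Proof.** For (a), select the nodes with $Z_v>\tau$, where $\bar\Phi(\tau)=\alpha$. The proof of Theorem 2(a) applies.

*Lower bound.* The output at $v$ depends only on the rooted induced ball of radius $r=L+1$ and on its random identifiers. Explore this ball one node at a time, stopping if more than $m=d^{r+1/4}$ nodes are found.

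Whatever the history, the number of new neighbors of the current node is a sum of independent Bernoulli variables with total mean $d-O(dm/n)$. Its law is within total variation distance $O(d^2/n+dm/n)$ of Poisson$(d)$. An additional edge among the nodes found has probability $O(dm^2/n)$. A Poisson$(d)$ Galton–Watson tree has more than $m$ nodes within depth $r$ with probability $O(d^{-1/4})$.

Since $dm^2/n\le d^{-1/2}$, the ball can be coupled to this tree with failure probability $o(1)$, uniformly in $v$. So every node is selected with probability $y+o(1)$, where $y$ does not depend on the node. The expected accuracy against $\mathcal S$ is
$$\alpha y+(1-\alpha)(1-y)+o(1)\le1-\alpha+o(1).$$
By Theorem 2(c), the same bound holds against $T_k$.

*Upper bound.* Let $r=\lceil\frac12\log_dn\rceil+1$. Let $R(v)$ be the sum of $\sigma_{vu}\sigma_{vu'}$ over ordered pairs of adjacent nodes $u,u'\in\Gamma_r(v)$. With source $v$,
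$$\mathbb E[R(v)\mid\mathcal F_r]=\frac dn\sum_{u'}w_r(u')\,w_r[K(\cdot,u')]-O(W\Lambda_{r+1}),$$
where the last term removes the diagonal. Apply (5) and (6) to $K(\cdot,u')$ and then to $K_{r+1}(v,\cdot)$. Next apply (4) with $b=2W^2$, noting that $\Lambda_{2r+1}\ge d^3$. W.h.p., for all $v$,
$$R(v)/\Lambda_{2r+1}=1+g_{2r+1}(v,v)+O(\gamma).$$
The middle term is zero for spanners and has a common positive value of order $\lambda^h$ for members. By (12), $\lambda^h=\Omega(d^{-1/4})$, whereas $\gamma=o(d^{-1/4})$. A deterministic threshold on $R(v)$ thus recovers $\mathcal S$.

Given distinct identifiers, $r+1$ layers of forwarding reveal the induced ball of radius $r$, and hence $R(v)$. It remains to create identifiers in one layer. We show that the multisets $\{\deg(u):u\in N(v)\}$ are pairwise distinct w.h.p.

Fix $v\ne v'$ and expose their edges. Let $B=N(v)\setminus(N(v')\cup\{v'\})$, and let $U$ consist of the nodes outside $N(v)\cup N(v')\cup\{v,v'\}$. By (4), $d/2\le|B|\le2d$ and $|U|\ge n-3d$, except with probability $n^{-\omega(1)}$. Expose all pairs except those between $B$ and $U$. Equality of the two multisets now requires the degrees in $B$ to form one prescribed multiset.

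These degrees are independent. Reduce them modulo $b=\lceil\log n\rceil$. Each nontrivial Fourier coefficient of a residue has modulus $e^{-\Omega(d/b^2)}$. So the residues are jointly within total variation distance $n^{-\omega(1)}$ of independent uniform variables.

For uniform residues, the $b$ counts are independent Poisson$(|B|/b)$ variables conditioned to sum to $|B|$. Any given vector of counts therefore has probability $O\big(\sqrt{|B|}\,(b/|B|)^{b/2}\big)=n^{-\omega(1)}$. A union bound over $v,v'$ finishes the proof. The total depth is $r+2$. ∎

### 5.4 Discussion

Theorems 2 and 4 describe two sides of one threshold. When $d/d^*\to0$, BC labels are easy to learn, but they do not identify the spanners. When $d/d^*\to\infty$, they identify the spanners, but no GNN of bounded depth asymptotically beats the constant prediction. In this model, near-perfect accuracy of a shallow GNN on BC labels is thus not evidence that it discovers SHSs.

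The results are asymptotic and make no claim about particular datasets. They do not cover bounded degrees, degrees that are a fixed power of $n$, or unequal expected degrees. The exponent $30$ in (1) has not been optimized. Theorem 4(c) concerns expressive power and gives no guarantee about training.

## 6. CONCLUSION

We studied whether nodes of high betweenness are the nodes that span communities. For kernel networks satisfying (1), we showed that BC is, to second order, the squared degree discounted by a long-range return probability. In the planted spanner network, the second factor overtakes the fluctuations of the first at $d^*=\exp(2\sqrt{\log(1/\lambda)\log n})$. At this degree BC begins to discover the spanners, and the depth needed to learn its labels rises from zero to half the typical distance.

Two problems remain for future work. One is to find the community term when expected degrees are unequal. The other is to decide whether recomputing BC after each deletion, as Girvan and Newman do, lowers the threshold.

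## References

- Abbe, E., Sandon, C., 2015. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. FOCS.
- Barthélemy, M., 2004. Betweenness centrality in large complex networks. Eur. Phys. J. B 38.
- Bollobás, B., 1981. The diameter of random graphs. Trans. Amer. Math. Soc. 267.
- Brandes, U., 2001. A faster algorithm for betweenness centrality. J. Math. Sociol. 25.
- Burt, R.S., 1992. Structural Holes. Harvard University Press.
- Czajka, T., Pandurangan, G., 2008. Improved random graph isomorphism. J. Discrete Algorithms 6.
- Dachille, J., Rossi, A., et al., 2026. Degree-mass message passing for betweenness ranking in directed and undirected networks. arXiv:2602.09716.
- Ercsey-Ravasz, M., Lichtenwalter, R., Chawla, N.V., Toroczkai, Z., 2012. Range-limited centrality measures in complex networks. Phys. Rev. E 85. arXiv:1111.5382.
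- Fan, C., et al., 2019. Learning to identify high betweenness centrality nodes from scratch. CIKM.
- Freeman, L.C., 1977. A set of measures of centrality based on betweenness. Sociometry 40.
- Girvan, M., Newman, M.E.J., 2002. Community structure in social and biological networks. PNAS 99.
- Goel, D., Shen, H., Tian, H., Guo, M., 2023. Effective graph-neural-network based models for discovering structural hole spanners in large-scale and diverse networks. arXiv:2302.12442.
- Kanade, V., Mossel, E., Schramm, T., 2016. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory 62.
- Loomba, S., Jones, N.S., 2021. Geodesic length distribution in sparse network ensembles. arXiv:2111.02330.
- Lou, T., Tang, J., 2013. Mining structural hole spanners through information diffusion in social networks. WWW.
- Loukas, A., 2020. What graph neural networks cannot learn: depth vs width. ICLR.
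- Maurya, S.K., Liu, X., Murata, T., 2019. Fast approximations of betweenness centrality with graph neural networks. CIKM.
- Mossel, E., Neeman, J., Sly, A., 2015. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields 162.
- Rezvani, M., Liang, W., Xu, W., Liu, C., 2015. Identifying top-k structural hole spanners in large-scale social networks. CIKM.
- Rybicki, J., Verbitsky, O., Zhukovskii, M., 2026. What can be computed in average anonymous networks? arXiv:2604.02192.
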